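\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{indentfirst}
\usepackage{braket}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\dA}{\,\mathrm{d}^2z}
\newcommand{\db}{\bar\partial}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Quantum Eigenvalue Transformation for Non-Analytic Functions of Diagonalizable Matrices: A Hermitization Approach}
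\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum eigenvalue transformation maps a diagonalizable matrix $A=VDV^{-1}$ to $f(A)=Vf(D)V^{-1}$. For non-normal $A$, the algorithms known to us require $f$ to be analytic near the spectrum, or the spectrum to lie on a known curve. We remove both restrictions. If $\norm{A}\le1$, the condition number of $V$ is at most $K$, and $f$ is any Lipschitz function on the unit disc, then $f(A)$ can be block-encoded to small error $\epsilon$ with $\cO_f(K^2\log(2K)/\epsilon)$ queries. No spectral gap is assumed, and the bound does not depend on the dimension. The main tool is an operator-valued bound on the area of the pseudospectrum, which yields a linear combination of Hamiltonian simulation (LCHS) formula for non-analytic functions. Conversely, every continuous $f$ that is not analytic in the open disc requires $\Omega_f(K(K-1)/\epsilon)$ queries as $\epsilon\to0$. Thus, for $K>1$, the dependence on $\epsilon$ is optimal for each non-analytic Lipschitz function. For fixed $K>1$ and spectra in an arbitrary compact subset of the disc of radius $1/2$, we also show that local approximability of $f$ by analytic functions determines the exponent of $1/\epsilon$ in the query complexity at bounded normalization. As an application, we extend coherent eigenvalue estimation to diagonalizable matrices with arbitrary complex spectrum.
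\end{abstract}

\tableofcontents

\section{Introduction}
Much of quantum linear algebra consists of applying a function to a matrix that is too large to write down. Given a diagonalizable $A=VDV^{-1}\in\CC^{N\times N}$ and a function $f$ on its spectrum, quantum eigenvalue transformation aims to block-encode
\begin{equation}\label{eq:evt}
    f(A)=Vf(D)V^{-1}.
\end{equation}
For Hermitian $A$, quantum singular value transformation (QSVT) \cite{GSLW19} does this for every $f$ that polynomials approximate well. Some of its basic uses, including spectral windows and eigenvalue estimation, involve functions that are far from analytic.

For non-normal $A$, work has concentrated on analytic $f$. Write $A=X+\I Y$ with $X,Y$ Hermitian. Building on linear combination of Hamiltonian simulation (LCHS) \cite{ALL23,LS25}, Ni and Ying \cite{NY26} used Weyl calculus to prove that
\begin{equation}\label{eq:weyl}
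    f(A)\approx\frac1{2\pi}\iint \hat h(u,v)\,e^{-\I(uX+vY)}\rd u\rd v
\end{equation}
whenever $f$ is analytic near the numerical range of $A$ and $h$ approximates it there in Wiener norm. The integral also makes sense for non-analytic $h$, and it equals $h(A)$ if $A$ is normal. For non-normal $A$ it is in general the wrong operator. If $h=\bar z$ on the numerical range, it gives $A^\dagger$, whereas \eqref{eq:evt} asks for $V\bar DV^{-1}$. Polynomials in $A$ and contour integrals do not help, since the eigenvalues may fill a region of the plane with exponentially small gaps. This leaves a basic part of the problem open:

\begin{quote}\textit{Can $Vf(D)V^{-1}$ be block-encoded for non-analytic $f$, at a cost that depends on the conditioning of $V$ but not on the dimension or the eigenvalue gaps? If so, what determines the cost?}\end{quote}

We answer both questions by changing the Hamiltonians in \eqref{eq:weyl}. In place of $uX+vY$ we use the \textit{Hermitization}
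\begin{equation}\label{eq:Hz}
    H_z=\begin{bmatrix}0&z-A\\(z-A)^\dagger&0\end{bmatrix},\qquad z\in\CC.
\end{equation}
The Cauchy--Pompeiu formula writes $f(A)$ as an area integral of a block of $H_z^{-1}$, and simulating $H_z$ for time $R$ inverts it outside the spectral window $|H_z|\lesssim1/R$. The difficulty is that this window can be nonempty at every point of a region, so no pointwise resolvent estimate is available. We show that it cannot contain the \emph{same} vector for many $z$: the integral over $z$ of the projection onto the window is small in operator norm.

Throughout, $\norm{A}\le1$ and $\norm{V}\norm{V^{-1}}\le K$. We measure an algorithm by its number of queries to a block-encoding of $A$ and by the normalization factor $\lambda$ of its output.

\subsection{Main results}

\subsubsection{An LCHS formula for non-analytic functions}
Let $\db=\frac12(\partial_x+\I\partial_y)$, and let $[\,\cdot\,]_{21}$ denote the lower-left block.

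\begin{result}[Informal version of Theorem~\ref{thm:lchs}]\label{res:1}
If $f$ is Lipschitz and supported in $[-2,2]^2$, with $|\db f|\le L$, then
\[
f(A)=\frac1{2\pi\I}\int_{\CC}\int_{-R}^R\db f(z)\sgn(s)\Big(1-\frac{|s|}R\Big)^2\big[e^{-\I sH_z}\big]_{21}\rd s\dA+\cO\Big(\frac{LK^2\log(2K)}R\Big)
\]
in operator norm.
\end{result}

\subsubsection{An algorithm for all Lipschitz functions}
A direct implementation of this formula has normalization factor $\cO(LR)$. We bring the factor down to essentially the norm of the output, with the same order of queries.

\begin{result}[Informal version of Theorem~\ref{thm:alg}]\label{res:2}
Let $f$ be $L$-Lipschitz and bounded by $L$ on the unit disc, and let $0<\epsilon\le L$. Given a bound $\lambda_0\ge\norm{f(A)}$, one can block-encode $f(A)$ to error $\epsilon$ with
\[
\cO\Big(\frac{LK^2\log(2K)}{\epsilon}\Big)\ \text{queries},\qquad \lambda=\cO\Big(\lambda_0+\epsilon\log^3\frac{2KL}\epsilon\Big).
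\]
\end{result}

The function may be vector-valued. In particular, we can approximately implement the map $\sum_j\beta_j\ket{v_j}\mapsto\sum_j\beta_j\ket{\tilde z_j}\ket{v_j}$, which attaches to each eigenvector an estimate of its complex eigenvalue (Corollary~\ref{cor:qpe}).

\subsubsection{A matching lower bound for every non-analytic function}
Functions analytic near the disc cost $\cO(\log\frac1\epsilon)$ queries \cite{NY26}. One might expect smooth functions to come close to this, as they do for Hermitian matrices. No smooth non-analytic function does.

\begin{result}[Informal version of Theorem~\ref{thm:lower}]\label{res:3}
Let $f$ be continuous on the unit disc and not analytic in its interior. For $K>1$ and small $\epsilon$, block-encoding $f(A)$ requires $\Omega_f(K(K-1)/\epsilon)$ queries. This holds for $4\times4$ matrices and for every normalization factor.
\end{result}

So each non-analytic Lipschitz function has query complexity $\Theta(1/\epsilon)$ for each fixed $K>1$. For $K\ge2$ the two bounds also agree in $K$, up to a factor $\log K$.

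\subsubsection{The complexity on general spectral sets}
Now suppose that the spectrum is promised to lie in a compact set $\Sigma$. Call $f:\Sigma\to\CC$ \emph{$(\rho,M,\eta)$-locally analytic} if, on each disc of radius $\rho$ centered in $\Sigma$, some analytic function bounded by $M$ is within $\eta$ of $f$ at the points of $\Sigma$ in that disc. The functions on different discs need not agree.

\begin{result}[Informal version of Theorems~\ref{thm:local} and~\ref{thm:converse}]\label{res:4}
If $f$ is $(\rho,M,\eta)$-locally analytic, then $\tilde\cO(K/\rho)$ queries give error $\cO(K\eta)$ and normalization $\cO(KM)$. Conversely, fix $K>1$ and $\theta\in(0,1)$, and let $\Sigma$ lie in the disc of radius $1/2$. If $Q$ queries give error $\epsilon$ and normalization $\lambda\ge\epsilon$ in some dimension $N\ge1+(\lambda/\epsilon)^2$, then $f$ is $\big(\Omega(1/Q),\cO(\lambda),\cO(\lambda^\theta\epsilon^{1-\theta})\big)$-locally analytic.
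\end{result}

Here $\tilde\cO$ hides logarithmic factors. The inverse radius $1/\rho$ therefore takes the role that approximate degree has for Hermitian matrices, up to logarithms and an arbitrarily small loss in the exponent of $\epsilon$.

\subsection{Related work}
Our starting point is \cite{NY26}. Other algorithms for analytic functions of non-normal matrices use Chebyshev and Faber history states \cite{LS26a}, contour integrals \cite{JA26}, regular block-encodings \cite{GLS26}, or linear combinations of Hermitian matrix functions \cite{WLCL26}. Wang et al.\ \cite{WZD26} attain optimal normalization, up to a constant, for polynomials on convex numerical ranges. Many of these results need no bound on $K$, so ours complement them.

The closest work is that of Dalzell and Su \cite{DS26}. They block-encode oblique spectral projections with nearly optimal normalization, and they point to general non-analytic functions as a further goal. Their method assumes a gap along the boundary of the target region, so the indicator function is analytic near the spectrum. It also applies to non-diagonalizable matrices, which we do not treat. Shao \cite[Problem 1]{Sha19} posed coherent eigenvalue estimation for diagonalizable matrices. He solved it for real spectra and for normal matrices, while his algorithm for complex spectra needs the doubled input $\sum_j\beta_j\ket{v_j}\ket{\bar v_j}$. Real spectra and spectra on known curves are treated in \cite{LS26a,AK24}. Estimation of individual eigenvalues is studied in \cite{LSh25,ZWY25}. The characterization by approximate degree in the Hermitian case is due to Montanaro and Shao \cite{MS24}.

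Several of our ingredients are known. Functional calculus through the Cauchy--Pompeiu formula goes back to Dyn'kin \cite{Dyn72} and Helffer and Sj\"ostrand \cite{HS89}. There $\db f$ vanishes on the spectrum, which we do not assume. Hermitization is due to Girko \cite{Gir84}, and the associated regularized resolvent is standard in the study of eigenvalue distributions \cite{BSS15}. A scalar relation between the area of the pseudospectrum and eigenvalue condition numbers is used in \cite{BKMS19}. Our proof of the operator-valued bound borrows the interaction lists of the fast multipole method \cite{GR87}. The reduction of the normalization factor uses block preconditioning \cite{LS26b}, in the two-sided form of \cite{DS26,WZD26}. The lower bound uses the polynomial method \cite{BBC01}, and the gluing of local analytic approximations is in the tradition of Vitushkin \cite{Vit67}.

\subsection{Organization of the paper}
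Section~\ref{sec:prelim} sets up the query model. Section~\ref{sec:lchs} proves the area bound and the LCHS formula (Result~\ref{res:1}). Section~\ref{sec:alg} gives the algorithm (Result~\ref{res:2}) and its application to eigenvalue estimation. Section~\ref{sec:lower} contains the lower bound (Result~\ref{res:3}), and Section~\ref{sec:general} treats general spectral sets (Result~\ref{res:4}). Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries: block-encodings and the Cauchy--Pompeiu formula}\label{sec:prelim}
We write $\DD_r=\{|z|\le r\}$, $D(w,r)=\{|z-w|<r\}$ and $\Omega=[-2,2]^2\subset\CC$. Area measure is $\mathrm{d}^2z$. Implicit constants are absolute unless we say otherwise.

Let $\cA_K$ be the class of matrices $A=VDV^{-1}$, of any size, with $D=\mathrm{diag}(z_1,\dots,z_N)$, $\norm A\le1$ and $\norm V\norm{V^{-1}}\le K$. Let $\cA_K(\Sigma)$ be the subclass with spectrum in $\Sigma$. We allow $f$ to take values in $\CC^J$, with Euclidean norm $|\cdot|$, and set
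\begin{equation}\label{eq:calc}
    f(A)=\sum_jf(z_j)\otimes V\ket j\!\bra jV^{-1},\qquad\text{so that}\qquad\norm{f(A)}\le K\max_j|f(z_j)|.
\end{equation}

\begin{definition}
A unitary is a $(\lambda,\epsilon)$-block-encoding of $T$ if its top-left block $B$ satisfies $\norm{\lambda B-T}\le\epsilon$. A $(\lambda,\epsilon)$-algorithm for $f$ on a class of $N\times N$ matrices is a circuit of fixed unitaries and queries, meaning controlled calls to $U_A$ or $U_A^\dagger$. It must be a $(\lambda,\epsilon)$-block-encoding of $f(A)$ for every $A$ in the class and every $(1,0)$-block-encoding $U_A$ of $A$. The number of ancilla qubits of $U_A$ is fixed and at least three.
\end{definition}

Block-encodings can be added and multiplied, and their normalization factors then add and multiply. We use two further facts from \cite[Corollary 18 and Theorem 41 of the arXiv version]{GSLW19}.
\begin{itemize}
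\item[(Q1)] Suppose a Hermitian $H$ has an $(\alpha,0)$-block-encoding, and $q$ is a real odd polynomial of degree $d$ with $|q|\le\beta$ on $[-\alpha,\alpha]$. Then $\cO(d)$ calls give a $(\beta,0)$-block-encoding of $q(H)$.
\item[(Q2)] Suppose $G$ has an $(\cO(1),0)$-block-encoding and $\norm{G^{-1}}\le\kappa$, where $\kappa\ge1$. For $0<\delta<1$, $\cO(\kappa\log\frac{2\kappa}\delta)$ calls give an $(\cO(\kappa),\delta\kappa)$-block-encoding of $G^{-1}$.
\end{itemize}

Call $f:\CC\to\CC^J$ \emph{$L$-admissible} if it is Lipschitz, supported in $\Omega$, and satisfies $|\db f|\le L$ almost everywhere. A function on $\DD_1$ that is $L$-Lipschitz and bounded by $L$ has an $L$-admissible extension, namely $\max\{2-|z|,0\}f(z/|z|)$ for $|z|>1$.

The Cauchy--Pompeiu formula states that $f(w)=-\frac1\pi\int\db f(z)(z-w)^{-1}\dA$ for smooth compactly supported $f$. By mollification it holds for admissible $f$, and it implies $|f|\le5L$. Since $[H_z^{-1}]_{21}=(z-A)^{-1}$, applying the formula at each eigenvalue gives
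\begin{equation}\label{eq:CP}
    f(A)=-\frac1\pi\int_\Omega\db f(z)\otimes[H_z^{-1}]_{21}\dA.
\end{equation}
We will use that $\norm{H_z}\le4$ for $z\in\DD_3\supset\Omega$, that $\norm{H_z-H_w}=|z-w|$, and that even functions of $H_z$ are block diagonal.

\section{Hermitization and LCHS for non-analytic functions}\label{sec:lchs}
Let $\Pi_t(z)$ be the spectral projection of $H_z$ onto $[-t,t]$. It is nonzero exactly on the closed $t$-pseudospectrum of $A$. That set can have area of order one for exponentially small $t$. The next theorem shows that the projections nevertheless have a small integral.

\begin{theorem}\label{thm:area}
For $A\in\cA_K$ and $t>0$,
\begin{equation}\label{eq:area}
    \int_\CC\Pi_t(z)\dA\preceq\Gamma t^2I,\qquad\Gamma:=60K^2\ln(90K).
\end{equation}
\end{theorem}
\begin{proof}
Put $B_z=z-A$. Since $H_z^2=B_zB_z^\dagger\oplus B_z^\dagger B_z$, we have $\Pi_t(z)=\Pi^1_z\oplus\Pi^2_z$ with $\Pi^1_zB_z=B_z\Pi^2_z$. Hence
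\begin{equation}\label{eq:intertwine}
    \norm{\Pi^1_zB_z\phi}\le t\norm{\Pi^2_z\phi}\qquad\text{for all }\phi.
\end{equation}
Let $\gamma_i$ be the supremum, over unit vectors $\psi$, of the $L^2(\CC)$ norm of $z\mapsto\Pi^i_z\psi$. It is finite because $\Pi_t(z)=0$ for $|z|>1+t$. We will prove
\begin{equation}\label{eq:bootstrap}
    \gamma_1\le Kt\sqrt{15\ln(90K)}+\tfrac12\gamma_2.
\end{equation}
Replacing $(A,z)$ by $(A^\dagger,\bar z)$ exchanges $\gamma_1$ and $\gamma_2$, and $A^\dagger\in\cA_K$. So \eqref{eq:bootstrap} gives $\max_i\gamma_i\le2Kt\sqrt{15\ln(90K)}$, which is \eqref{eq:area}.

Scale $V$ so that $\norm V=1$. Fix a unit vector $\psi$ and let $\beta=V^{-1}\psi$, so that $\norm\beta\le K$. For $F\subset\CC$, let $\beta_F$ retain the entries of $\beta$ with $z_j\in F$, and put $\psi_F=V\beta_F$.

Tile the plane by nested dyadic grids of half-open squares. The squares of level $\ell\ge0$ have side $h_\ell=2^\ell h$, where $h=30Kt$. For a square $S$, let $3S$ be its union with its eight neighbors, let $\hat S$ be its parent, and let $F_S=3\hat S\setminus3S$. If $S_\ell(z)$ is the square of level $\ell$ containing $z$, the sets $3S_\ell(z)$ increase to $\CC$. Therefore
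\begin{equation}\label{eq:fmm}
    \psi=\psi_{3S_0(z)}+\sum_{\ell\ge0}\psi_{F_{S_\ell(z)}}.
\end{equation}
We apply $\Pi^1_z$ and bound each term in $L^2(\CC)$.

\textbf{Part 1: Nearby eigenvalues.}
We have $D(z,t)\subset3S_0(z)\subset D(z,3h)$. For the inner disc,
\[
\int\norm{\psi_{D(z,t)}}^2\dA\le\sum_j|\beta_j|^2\pi t^2\le\pi K^2t^2.
\]
The remainder of $\psi_{3S_0(z)}$ equals $B_zV\beta'$, where $\beta'_j=\beta_j/(z-z_j)$ for $z_j\in3S_0(z)\setminus D(z,t)$ and $\beta'_j=0$ otherwise. By \eqref{eq:intertwine}, its image under $\Pi^1_z$ has squared $L^2$ norm at most
\[
t^2\sum_j|\beta_j|^2\int_{t\le|z-z_j|\le3h}\frac{\mathrm{d}^2z}{|z-z_j|^2}\le2\pi K^2t^2\ln(90K).
\]
The two pieces together have $L^2$ norm at most $Kt\sqrt{15\ln(90K)}$.

\textbf{Part 2: Distant eigenvalues.}
Let $S$ be a square of level $\ell$ with center $c$. For $z\in S$ and $z_j\in F_S$ we have $|z-c|\le h_\ell/\sqrt2$ and $|c-z_j|\ge3h_\ell/2$. Expanding $1/(z-z_j)$ about $c$ gives
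\[
\psi_{F_S}=B_z\sum_{k\ge0}(c-z)^k\phi_k,\qquad\phi_k=V\sum_{z_j\in F_S}\frac{\beta_j}{(c-z_j)^{k+1}}\ket j .
\]
The vectors $\phi_k$ do not depend on $z$, so the definition of $\gamma_2$ applies to them. With \eqref{eq:intertwine},
\[
\norm{\Pi^1_z\psi_{F_S}}_{L^2(S)}\le t\gamma_2\sum_{k\ge0}\frac{(h_\ell/\sqrt2)^k}{(3h_\ell/2)^{k+1}}\norm{\beta_{F_S}}\le\frac{4t\gamma_2}{3h_\ell}\norm{\beta_{F_S}}.
\]
Each point lies in $F_S$ for exactly $36-9=27$ squares $S$ of level $\ell$. Squaring and summing over $S$ shows that level $\ell$ of \eqref{eq:fmm} contributes at most $\frac43\sqrt{27}\,Kt\gamma_2/h_\ell\le7Kt\gamma_2/h_\ell$. The sum over $\ell$ is at most $14Kt\gamma_2/h\le\gamma_2/2$. This proves \eqref{eq:bootstrap}.
\end{proof}

The theorem turns operator error estimates into one-dimensional integrals.

\begin{cor}\label{cor:weighted}
Let $A\in\cA_K$, let $w:(0,4]\to[0,\infty)$ be nonincreasing, and put $I_w=\int_0^42t\,w(t)\rd t$. Then
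\begin{equation}\label{eq:weighted}
    \int_\Omega w(|H_z|)\dA\preceq\Gamma I_w\,I.
\end{equation}
If $a:\Omega\to\CC^J$ and the scalar function $e$ are Borel measurable, with $|a|\le L$ and $|e(x)|\le w(|x|)$ for $0<|x|\le4$, then
\begin{equation}\label{eq:error}
    \norm{\int_\Omega a(z)\otimes e(H_z)\dA}\le L\Gamma I_w.
\end{equation}
\end{cor}
\begin{proof}
The matrix $H_z$ is invertible for all but finitely many $z$. For $y>0$, the set $\{w>y\}$ is empty or an interval from $0$ to some $t_y$; put $t_y=0$ in the first case. Then $w(|H_z|)\preceq\int_0^\infty\Pi_{t_y}(z)\rd y$ and $\int_0^\infty t_y^2\rd y=I_w$. Theorem~\ref{thm:area} gives \eqref{eq:weighted}.

Let $T_z=w(|H_z|)^{1/2}$. Then $e(H_z)=T_zC_zT_z$ for a contraction $C_z$, so
\[
|\langle\Phi,(a(z)\otimes e(H_z))\psi\rangle|\le L\norm{(I\otimes T_z)\Phi}\norm{T_z\psi}.
\]
Integrating and using Cauchy--Schwarz with \eqref{eq:weighted} gives \eqref{eq:error}.
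\end{proof}

\begin{theorem}\label{thm:lchs}
Let $A\in\cA_K$ and let $f$ be $L$-admissible. For every $R>0$,
\[
\norm{f(A)-\frac1{2\pi\I}\int_\Omega\int_{-R}^R\sgn(s)\Big(1-\frac{|s|}R\Big)^2\,\db f(z)\otimes\big[e^{-\I sH_z}\big]_{21}\rd s\dA}\le\frac{8L\Gamma}{\pi R}.
\]
\end{theorem}
\begin{proof}
The double integral is the right side of \eqref{eq:CP} with $H_z^{-1}$ replaced by $r_R(H_z)$, where
\[
r_R(x)=\int_0^R\Big(1-\frac sR\Big)^2\sin(sx)\rd s=\frac1x\Big(1-\frac{\sin^2(Rx/2)}{(Rx/2)^2}\Big).
\]
Apply \eqref{eq:error} with $e(x)=1/x-r_R(x)$ and $w(t)=t^{-1}\min\{1,4/(Rt)^2\}$, for which $I_w\le8/R$.
\end{proof}

The weights in this formula have total mass $\cO(LR)$, so it can be implemented by a linear combination of unitaries or by sampling. The next section obtains a much smaller normalization factor.

\section{Quantum implementation for Lipschitz functions}\label{sec:alg}

\subsection{Discretization and preconditioned inversion}\label{sec:disc}
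Let $f$ be $L$-admissible. Divide $\Omega$ into $m$ congruent square cells $C_k$, with centers $\zeta_k$ and diameter $\tau$. Let $g_k$ be the mean of $\db f/L$ over $C_k$, so that $|g_k|\le1$. Label the two blocks of $H_z$ by $\ket1$ and $\ket2$, and define
\[
\bH=\sum_k\ket k\!\bra k\otimes H_{\zeta_k},\qquad E=\frac1{\sqrt m}\sum_k\ket k\otimes\ket1\otimes I,\qquad W=\frac1{\sqrt m}\sum_kg_k\bra k\otimes\bra2\otimes I.
\]
The contractions $E$ and $W$ do not depend on $A$. The matrix $\bH$ has a $(4,0)$-block-encoding with $\cO(1)$ queries. For every $\mathbf T=\sum_k\ket k\!\bra k\otimes T_k$,
\begin{equation}\label{eq:quadrature}
    -\frac{16L}\pi W\mathbf TE=-\frac1\pi\sum_k\int_{C_k}\db f(z)\otimes[T_k]_{21}\dA.
\end{equation}

Let $0<s\le1$ and $\tau\le s^3$. By the resolvent identity, $(H_z^2+s^2)^{-1}=(H_z-\I s)^{-1}(H_z+\I s)^{-1}$ varies by at most $2$ on each cell. Hence \eqref{eq:weighted}, with $w(t)=(t^2+s^2)^{-1}$, gives
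\[
\frac1m\sum_k(H_{\zeta_k}^2+s^2)^{-1}\preceq a_s^2I,\qquad a_s^2:=\Gamma\ln(1+16/s^2).
\]
Since $g_kg_k^\dagger\preceq I$, it follows that
\begin{equation}\label{eq:square}
    \norm{(\bH^2+s^2)^{-1/2}E}\le a_s,\qquad\norm{W(\bH^2+s^2)^{-1/2}}\le a_s.
\end{equation}
For small $s$ these norms are far below the trivial bound $1/s$. The following form of block preconditioning \cite{LS26b,DS26,WZD26} takes advantage of this.

\begin{lemma}\label{lem:precond}
Let $0<s\le1$, $a\ge1$ and $0<\delta<1$. Suppose $G$ has an $(\cO(1),0)$-block-encoding with $\cO(1)$ queries, and $\norm{G^{-1}}\le1/s$. Let $E,W$ be known contractions with $\norm{G^{-1}E},\norm{WG^{-1}}\le a$. Then $\cO(\frac1s\log\frac2{s\delta})$ queries suffice for each of the following:
\begin{itemize}
\item[(i)] $(\cO(a),\delta a)$-block-encodings of $G^{-1}E$ and $WG^{-1}$;
\item[(ii)] an $(\cO(a^2s),\delta a^2s)$-block-encoding of $WG^{-1}E$, provided $\norm{WG^{-1}E}\le a^2s$.
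\end{itemize}
\end{lemma}
\begin{proof}
Consider
\[
\mathcal G=\begin{bmatrix}sI&0&0\\-E/a&G&0\\0&-W/a&sI\end{bmatrix},\qquad
\mathcal G^{-1}=\frac1s\begin{bmatrix}I&0&0\\G^{-1}E/a&sG^{-1}&0\\WG^{-1}E/(a^2s)&WG^{-1}/a&I\end{bmatrix}.
\]
The matrix $\mathcal G$ has an $(\cO(1),0)$-block-encoding with $\cO(1)$ queries. Under the assumption in (ii), every block of $s\mathcal G^{-1}$ is a contraction, so $\norm{\mathcal G^{-1}}\le3/s$. Apply (Q2) and select the $(3,1)$ block. For (i), argue in the same way with $W$ or $E$ replaced by zero, and select the $(2,1)$ or $(3,2)$ block.
\end{proof}

\subsection{The algorithm}
Inverting $\bH$ at the finest scale by (Q2) would cost an extra logarithm. We avoid it by using (Q2) at a slightly coarser scale and correcting the result with a polynomial, which (Q1) implements exactly.

\begin{theorem}\label{thm:alg}
Let $f:\CC\to\CC^J$ be $L$-admissible, and let $K\ge1$, $\lambda_0>0$ and $0<\epsilon\le L$. In every dimension there is a $(\lambda,\epsilon)$-algorithm for $f$ on $\{A\in\cA_K:\norm{f(A)}\le\lambda_0\}$ with
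\[
\cO\Big(\frac{LK^2\log(2K)}\epsilon\Big)\ \text{queries},\qquad\lambda=\cO\Big(\lambda_0+\epsilon\log^3\frac{2KL}\epsilon\Big).
\]
The choice $\lambda_0\ge K\sup_{\DD_1}|f|$ covers all of $\cA_K$.
\end{theorem}
\begin{proof}
By \eqref{eq:calc} we may assume $\lambda_0\le5KL$. Let $n$ be the least odd integer with $n\ge16L\Gamma/\epsilon$, and put $s=(\ln n)/n$.

\textbf{Part 1: The approximant.}
With $T_n$ the Chebyshev polynomial, set
\[
\varphi(y)=\Big(\frac{T_n(y)}{ny}\Big)^2,\qquad q(x)=\frac{1-\varphi(x/4)}x,\qquad r(x)=\frac{x+s^2q(x)}{x^2+s^2}.
\]
Since $n$ is odd, $\varphi(\sin\vartheta)=\sin^2(n\vartheta)/(n\sin\vartheta)^2$. Thus $\varphi$ is an even polynomial with $\varphi(0)=1$ and $0\le\varphi(y)\le\min\{1,(ny)^{-2}\}$ on $[-1,1]$. So $q$ is a real odd polynomial of degree less than $2n$. Bernstein's inequality for $\varphi(\sin\vartheta)-\frac12$ gives $1-\varphi(y)\le n|\arcsin y|\le\frac\pi2n|y|$. Hence $|q|\le n$ on $[-4,4]$. Moreover,
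\[
\Big|\frac1x-r(x)\Big|=\frac{s^2}{x^2+s^2}\,\frac{\varphi(x/4)}{|x|}\le\frac1{|x|}\min\Big\{1,\frac{16}{n^2x^2}\Big\},\qquad0<|x|\le4.
\]
The majorant has $I_w\le16/n$. By \eqref{eq:error}, replacing $H_z^{-1}$ by $r(H_z)$ in \eqref{eq:CP} causes an error of at most $16L\Gamma/(\pi n)\le\epsilon/3$.

The map $z\mapsto q(H_z)$ is a polynomial in $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$ of degree less than $2n$, bounded by $n$ on $\DD_3$. Markov's inequality along chords shows that it is $\cO(n^3)$-Lipschitz on $\Omega$. By the resolvent identity, so is $z\mapsto r(H_z)$. Take $\tau$ to be a small constant times $n^{-4}$. Then $\tau\le s^3$, and \eqref{eq:quadrature} gives
\begin{equation}\label{eq:twothirds}
    \norm{f(A)+\frac{16L}\pi W\,r(\bH)\,E}\le\frac{2\epsilon}3.
\end{equation}

\textbf{Part 2: The circuit.}
Let $G=\bH-\I s$. The function $(x-\I s)^{-1}$ differs from $x/(x^2+s^2)$ by an even function, and even functions of $\bH$ vanish between $W$ and $E$. Therefore $-\frac{16L}\pi Wr(\bH)E=F_1+F_2$, where
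\[
F_1=-\frac{16L}\pi WG^{-1}E,\qquad F_2=-\frac{16L}\pi s^2\,(WG^{-1})\,q(\bH)\,\big((G^\dagger)^{-1}E\big).
\]
By \eqref{eq:square}, the operators $G^{-1}E$ and $WG^{-1}$ have norm at most $a_s$, and the same holds with $G^\dagger$ in place of $G$. Here $a_s^2=\cO(\Gamma\log n)$.

Encode the outer factors of $F_2$ by Lemma~\ref{lem:precond}(i) and the middle factor by (Q1). Both the norm of $F_2$ and the resulting normalization factor are
\[
\cO(Ls^2a_s^2n)=\cO\Big(\frac{L\Gamma\log^3n}n\Big)=\cO(\epsilon\log^3n).
\]
By \eqref{eq:twothirds}, $\norm{F_1}\le\lambda_1:=\lambda_0+C\epsilon\ln^3n$ for an absolute constant $C$. Lemma~\ref{lem:precond}(ii) now applies with $a^2=\max\{a_s^2,\lambda_1/(Ls)\}$. It encodes $F_1$ with normalization factor
\[
\cO(La^2s)=\cO(\lambda_1+\epsilon\log^2n)=\cO(\lambda_1).
\]
Add the two block-encodings. If $\delta$ is a small constant times $\epsilon/\lambda_1$, the inversions contribute an error of at most $\epsilon/3$. Since $\lambda_0\le5KL$, we have $\log\frac2{s\delta}=\cO(\log n)$. So each inversion uses $\cO(s^{-1}\log n)=\cO(n)$ queries, as does $q(\bH)$. Finally, $\log n=\cO(\log\frac{2KL}\epsilon)$.
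\end{proof}

\begin{remark}
Any block-encoding must have $\lambda\ge\norm{f(A)}-\epsilon$. The normalization is thus optimal up to a constant when $\lambda_0$ is comparable to $\norm{f(A)}$ and $\epsilon$ is small. The grid has $n^{\cO(1)}$ cells, so its index takes $\cO(\log n)$ qubits. The function $f$ enters only through the numbers $g_k$.
\end{remark}

\subsection{Application to complex eigenvalue estimation}
Fix a resolution $\delta\in(0,1)$. Let $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise. For $z=x+\I y\in\DD_1$, put
\[
\ket{\phi(z)}=\sum_{k\in\ZZ^2}\chi(2x/\delta-k_1)\,\chi(2y/\delta-k_2)\ket k.
\]
This is a unit vector in a finite-dimensional register. Every label $k$ in its support satisfies $|z-\frac\delta2(k_1+\I k_2)|<\delta$.

\begin{cor}\label{cor:qpe}
Let $A\in\cA_K$ have eigenpairs $(z_j,v_j)$, and let $\delta,\eta\in(0,1)$. Suppose a unitary prepares $\ket\psi=\sum_j\beta_j\ket{v_j}$. Then one can prepare, with flagged success probability at least $2/3$, a state within distance $\eta$ of the normalization of
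\[
\sum_j\beta_j\ket{\phi(z_j)}\ket{v_j}.
\]
This takes $\tilde\cO(K^5/(\delta\eta))$ queries to $U_A$ and $\tilde\cO(K^2)$ calls to the preparation unitary and its inverse.
\end{cor}
\begin{proof}
The function $\phi$ is $\cO(1/\delta)$-Lipschitz, and the target vector is $\phi(A)\psi$. We have $\phi(A)=(I\otimes V)\phi(D)V^{-1}$ with $\phi(D)$ an isometry. Hence $\norm{\phi(A)}\le K$ and $\norm{\phi(A)\psi}\ge1/K$. Apply Theorem~\ref{thm:alg} with $\lambda_0=K$ and $\epsilon=\eta/(4K)$. It uses $\tilde\cO(K^3/(\delta\eta))$ queries and has $\lambda=\tilde\cO(K)$. The postselected state is within $2K\epsilon\le\eta$ of the target, and its amplitude is at least $3/(4K\lambda)$. Amplitude amplification \cite{BHMT02} needs $\tilde\cO(K^2)$ rounds.
\end{proof}

This solves Shao's problem \cite[Problem 1]{Sha19}, up to the state error $\eta$, for arbitrary complex spectra and without the doubled input state.

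\section{A lower bound for every non-analytic function}\label{sec:lower}
The obstruction is visible in dimension two. For $f(z)=\bar z$,
\[
f\left(\begin{bmatrix}\nu&b\\0&0\end{bmatrix}\right)=\begin{bmatrix}\bar\nu&b\bar\nu/\nu\\0&0\end{bmatrix}.
\]
On the cone $|b|\le|\nu|$ the eigenbasis is well conditioned. Yet the entry $b\bar\nu/\nu$ has a singularity at the apex like that of $|x|$ at zero. To gain the factor $K^2$, we place this example inside a matrix with ill-conditioned eigenvalues.

\begin{theorem}\label{thm:lower}
Let $f:\DD_1\to\CC$ be continuous and not analytic in the interior of $\DD_1$. There is $c_f>0$ with the following property. For all $K>1$, $\lambda>0$ and $0<\epsilon\le c_f\min\{1,K-1\}$, every $(\lambda,\epsilon)$-algorithm for $f$ on the $4\times4$ matrices in $\cA_K$ makes
\[
Q\ge c_f\,\frac{K(K-1)}\epsilon
\]
queries. For $f(z)=L\bar z$, one can take $c_f$ to be an absolute constant times $L$.
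\end{theorem}
\begin{proof}
Let $\mathcal T_Q$ be the space of trigonometric polynomials of degree at most $Q$.

\textbf{Part 1: Reduction to approximating $\bar z$.}
Suppose $\norm{A_0}+\norm{A_1}\le1$. Then $A_0+\sin\vartheta\,A_1$ has a $(1,0)$-block-encoding with three ancilla qubits and entries in $\mathcal T_1$. To build it, take a linear combination of unitary dilations of the two rescaled matrices, and tensor the second with a rotation whose top-left entry is $\sin\vartheta$. With this oracle, every entry of the circuit lies in $\mathcal T_Q$.

Call $B(y)=B_0+yB_1$, for $|y|\le1$, a \emph{test family} if it consists of $4\times4$ matrices in $\cA_K$ and $\norm{B_0}+\norm{B_1}\le1$. We conclude that, for $|w|+r\le1$, each entry of $f(w+rB(\sin\vartheta))$ is uniformly within $\epsilon$ of $\mathcal T_Q$.

Locally uniform limits of analytic functions are analytic. So there are a mollification $f_1$ of $f$, by a smooth probability density supported in some $\DD_{r_1}$, and a point $|z_0|<1-r_1$, such that $\beta:=\db f_1(z_0)\ne0$. Choose $0<r\le1-r_1-|z_0|$ so small that
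\[
g(z):=\frac{f_1(z_0+rz)-f_1(z_0)-rz\,\partial f_1(z_0)}{r\beta}=\bar z+e(z),
\]
where $e$ is $\frac1{20}$-Lipschitz on $\DD_1$. The distance to $\mathcal T_Q$ is convex, so the conclusion of the previous paragraph holds for $f_1(z_0+rB(\sin\vartheta))$. Consequently, if the entry $B(y)_{ij}$ does not depend on $y$, then
\begin{equation}\label{eq:close}
    \Phi_g(y):=g(B(y))_{ij},\quad y=\sin\vartheta,\quad\text{is within }\epsilon':=\frac\epsilon{r|\beta|}\text{ of some }p\in\mathcal T_Q.
\end{equation}

We will find such a family and entry, and a number $b\in(0,1]$, with the following two properties, where $m=20\epsilon'$:
\begin{itemize}
\item[(a)] $|\Phi_u(y)|\le\ell m$ for every smooth $\ell$-Lipschitz function $u$ on $\DD_1$;
\item[(b)] $|\Phi_{\bar z}(b)-\Phi_{\bar z}(0)|\ge m/\sqrt{10}$.
\end{itemize}
Then $|p|\le1.1m$ everywhere, while $|p(\arcsin b)-p(0)|\ge(10^{-1/2}-0.2)m\ge0.11m$. Bernstein's inequality $\norm{p'}_\infty\le Q\norm p_\infty$ gives
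\begin{equation}\label{eq:Qb}
    Q\ge\frac1{10\arcsin b}\ge\frac1{16b}.
\end{equation}

\textbf{Part 2: The case $1<K<4$.}
Put $\kappa=(K-1)/3$ and $b=3m/\kappa$. We have $b\le1$ if $\epsilon'\le\kappa/60$. Take
\[
B(y)=\frac13\begin{bmatrix}b+\I y&\kappa b\\0&0\end{bmatrix}\oplus0.
\]
It has a unipotent eigenvector matrix whose only off-diagonal entry has modulus at most $\kappa$. The condition number is at most $(1+\kappa)^2\le K$, so this is a test family. Its $(1,2)$ entry gives $\Phi_u(y)=m(u(\nu)-u(0))/\nu$, where $\nu=(b+\I y)/3$. This proves (a). Also $\Phi_{\bar z}(0)=m$ and $\Phi_{\bar z}(b)=-\I m$, which proves (b). By \eqref{eq:Qb}, $Q\ge\kappa/(960\epsilon')$.

\textbf{Part 3: The case $K\ge4$.}
Put $\mu=16/K^2\le1$ and $b=4\mu m$. We have $b\le\mu$ if $\epsilon'\le1/80$. Take
\[
B(y)=\frac14\begin{bmatrix}0&I\\C&0\end{bmatrix},\qquad C=\begin{bmatrix}c&b\\0&\mu\end{bmatrix},\qquad c=\mu+b+\I y.
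\]
Here $\norm{B_0}\le3/4$, $\norm{B_1}=1/4$ and $\mu\le|c|\le\sqrt5$. The matrix $C$ is diagonalized by a unipotent $T$ with off-diagonal entry $-b/(b+\I y)$, so $T$ has condition number at most $(3+\sqrt5)/2$. Conjugation by $T\oplus T$ splits $4B(y)$ into the blocks
$\left[\begin{smallmatrix}0&1\\\xi&0\end{smallmatrix}\right]$ with $\xi\in\{c,\mu\}$. Their eigenvector matrices
$\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\\sqrt\xi&-\sqrt\xi\end{smallmatrix}\right]$
have singular values $1$ and $|\xi|^{1/2}$, all of which lie in $[4/K,5^{1/4}]$. The total condition number is at most $\frac{3+\sqrt5}2\cdot5^{1/4}\cdot\frac K4\le K$. So this is a test family.

The upper-right block of $u(B(y))$ is $h(C)$, and the $(1,4)$ entry is $\Phi_u(y)$, where
\[
h(\xi)=\frac{u(\sqrt\xi/4)-u(-\sqrt\xi/4)}{2\sqrt\xi},\qquad\Phi_u(y)=b\,\frac{h(c)-h(\mu)}{c-\mu}.
\]
If $u$ is $\ell$-Lipschitz, the quotient rule gives $|\mathrm dh|\le\ell|\mathrm d\xi|/(4|\xi|)$. On the segment from $\mu$ to $c$ we have $|\xi|\ge\mu$. Hence $|\Phi_u|\le\ell b/(4\mu)=\ell m$, which is (a).

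For $u=\bar z$ we have $h(\xi)=\frac14e^{-\I\arg\xi}$, so $\Phi_{\bar z}(0)=0$. At $y=b$ we have $|c|\le\sqrt5\mu$, and therefore
\[
|\Phi_{\bar z}(b)|=\frac{|e^{-\I\arg c}-1|}{4\sqrt2}\ge\frac b{4\sqrt2\,|c|}\ge\frac m{\sqrt{10}}.
\]
This is (b). By \eqref{eq:Qb}, $Q\ge K^2/(20480\epsilon')$.

In both cases the theorem holds with $c_f$ an absolute constant times $r|\beta|$. For $f=L\bar z$, no mollification is needed, and we take $z_0=0$, $r=1$ and $\beta=L$.
\end{proof}

\section{Eigenvalue transformation on general spectral sets}\label{sec:general}
A promise on the spectrum can make a function much cheaper than Theorem~\ref{thm:alg} suggests. In this section $\Sigma\subset\DD_1$ is an arbitrary nonempty compact set.

\begin{definition}\label{def:local}
A function $f:\Sigma\to\CC$ is $(\rho,M,\eta)$-locally analytic if, for every $w\in\Sigma$, there is an analytic $h_w$ on $D(w,\rho)$ with $|h_w|\le M$ and with $|f-h_w|\le\eta$ on $\Sigma\cap D(w,\rho)$.
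\end{definition}

For example, constants show that a H\"older function of exponent $\gamma$ allows $\rho\gtrsim\eta^{1/\gamma}$. Taylor polynomials show that a $C^k$ function on a real interval allows $\rho\gtrsim\eta^{1/k}$. If $\Sigma$ consists of two parts at distance $\rho$, of any shape, then the indicator of one part is $(\rho,1,\eta)$-locally analytic for every $\eta$.

\subsection{From local approximations to an algorithm}
We first glue the functions $h_w$ into one function whose $\db$-derivative is small near $\Sigma$.

\begin{lemma}\label{lem:glue}
Let $f$ be $(\rho,M,\eta)$-locally analytic, with $0<\rho\le1$ and $0<\eta\le M/2$. Put $d=\lceil\log_2(M/\eta)\rceil$. There are absolute constants $C,c>0$ and a smooth $F$ supported in $\Omega$ such that $|F|\le M$, $|F-f|\le\eta$ on $\Sigma$, and
\[
|\db F|\le L_1:=\frac{CMd}\rho\ \text{ on }\CC,\qquad|\db F(z)|\le L_0:=\frac{C\eta d}\rho\ \text{ if }\dist(z,\Sigma)\le\Delta:=\frac{c\rho}{d^2}.
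\]
\end{lemma}
The proof is in Appendix~\ref{app:glue}.

\begin{theorem}\label{thm:local}
Let $f$ be $(\rho,M,\eta)$-locally analytic on $\Sigma$, with $0<\rho\le1$ and $0<\eta\le M/2$. In every dimension there is an $(\cO(KM),\cO(K\eta))$-algorithm for $f$ on $\cA_K(\Sigma)$ with
\[
\cO\Big(\frac K\rho\log^4\frac{2KM}{\rho\eta}\Big)\ \text{queries}.
\]
\end{theorem}
\begin{proof}
Take $F$ from Lemma~\ref{lem:glue}. By \eqref{eq:calc}, $\norm{F(A)-f(A)}\le K\eta$ and $\norm{F(A)}\le KM$. Put $\ell=\ln\frac{2KM}{\rho\eta}$. Let $s$ be a small constant times $\rho/(K\ell^3)$, chosen so that $s\le\min\{1,\Delta/(4K)\}$. Note that $d$, $\log(2K)$ and $\log(1/s)$ are all $\cO(\ell)$.

Use the discretization of Section~\ref{sec:disc} for $F$, with $L=L_1$ and $\tau\le\min\{s^3,\Delta/4\}$. Call a cell \emph{near} if $\dist(\zeta_k,\Sigma)\le\Delta/2$, and \emph{far} otherwise. Set $s_k=s$ on near cells and $s_k=0$ on far cells, and let
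\[
G=\sum_k\ket k\!\bra k\otimes(H_{\zeta_k}-\I s_k).
\]
At every point of a far cell, \eqref{eq:calc} gives $\norm{H_z^{-1}}\le4K/\Delta\le1/s$. So $G$ is normal, $\norm{G^{-1}}\le1/s$, and $(G^\dagger G)^{-1}\preceq2(\bH^2+s^2)^{-1}$. By \eqref{eq:square}, $\norm{G^{-1}E}$ and $\norm{WG^{-1}}$ are at most $\sqrt2a_s$.

In \eqref{eq:CP} for $F$, replace $H_z^{-1}$ by $(H_z-\I s_k)^{-1}$ on each cell $C_k$. Only near cells are affected, and there $|\db F|\le L_0$. The change in the $(2,1)$ block is given by the odd function $e(x)=s^2/(x(x^2+s^2))$, for which $I_w\le\pi s$. By \eqref{eq:error}, the error is at most $L_0\Gamma s=\cO(K\eta)$. Replacing $z$ by $\zeta_k$ adds an error $\cO(L_1\tau/s^2)$, which is at most $K\eta$ for small $\tau$. By \eqref{eq:quadrature},
\[
\norm{f(A)+\frac{16L_1}\pi WG^{-1}E}=\cO(K\eta).
\]
In particular, $L_1\norm{WG^{-1}E}\le C'KM$ for an absolute constant $C'$.

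Apply Lemma~\ref{lem:precond}(ii) with $a^2=\max\{2a_s^2,C'KM/(L_1s)\}$ and $\delta=\eta/M$. Since
\[
L_1a_s^2s=\cO\Big(\frac{M\ell}\rho\cdot K^2\ell^2\cdot\frac\rho{K\ell^3}\Big)=\cO(KM),
\]
the normalization factor is $\cO(KM)$ and the added error is $\cO(K\eta)$. The number of queries is $\cO(\ell/s)=\cO(K\ell^4/\rho)$.
\end{proof}

\subsection{From an algorithm to local approximations}
The output of a circuit extends to an analytic function of two independent matrices, standing for $A$ and $A^\dagger$. Freezing the second one gives an analytic function of $A$ alone. We show that correctness on slightly non-normal inputs forces this function to approximate $f$.

\begin{theorem}\label{thm:converse}
Let $\Sigma\subset\DD_{1/2}$, $K>1$ and $\theta\in(0,1)$. Let $0<\epsilon\le\lambda$, $Q\ge1$ and $N\ge1+(\lambda/\epsilon)^2$. Suppose there is a $(\lambda,\epsilon)$-algorithm for $f:\Sigma\to\CC$ on the $N\times N$ matrices in $\cA_K(\Sigma)$ with at most $Q$ queries. Then $f$ is
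\[
\big(c/Q,\ C_0\lambda,\ C\lambda^\theta\epsilon^{1-\theta}\big)\text{-locally analytic}.
\]
Here $C_0$ is absolute, and $c,C>0$ depend only on $K$ and $\theta$.
\end{theorem}
\begin{proof}
The inputs $A=zI$ show that $|f|\le2\lambda$. Fix $w\in\Sigma$ and put $r=1/(4Q)$.

\textbf{Part 1: Complexifying the circuit.}
For $\norm A,\norm B<1$, use the binomial series to define
\[
U(A,B)=\begin{bmatrix}A&(I-AB)^{1/2}\\(I-BA)^{1/2}&-B\end{bmatrix}.
\]
Then $U(A,A^\dagger)$ is a unitary block-encoding of $A$, with adjoint $U(A^\dagger,A)$. Any further ancilla qubits are left idle. The map $U$ is analytic, and it is Lipschitz with an absolute constant on $\norm A,\norm B\le3/4$. Hence $U(A,B)$ and $U(B,A)$ have norm $1+\cO(1/Q)$ when $\norm{A-w}\le r$ and $\norm{B-\bar w}\le r$.

Substitute these two matrices for $U_A$ and $U_A^\dagger$ in the circuit, with $A=w+Z$ and $B=\bar w+Z'$. Let $\Psi(Z,Z')$ be $\lambda$ times the $(1,1)$ entry of the top-left block. It is analytic on a neighborhood of $\{\norm Z,\norm{Z'}\le r\}$, and on this set
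\[
|\Psi|\le\lambda(1+\cO(1/Q))^Q\le C_0\lambda.
\]
With $E_{ij}$ the matrix units, define $h_w(z)=\Psi((z-w)E_{11},0)$ for $z\in D(w,r)$.

\textbf{Part 2: Moving $A^\dagger$ to another coordinate.}
Let $\tau_0=\min\{1,\frac12\ln K\}$. Choose $T\ge2$ so large that, in the domain $D(0,T)\setminus[-\tau_0,\tau_0]$, the harmonic measure of the circle $|\tau|=T$ at the point $\I\pi/4$ is at most $\theta$. Such a $T$ exists, and depends only on $K$ and $\theta$. Indeed, this measure is at most $g(\I\pi/4)/\min_{|\tau|=T}g(\tau)$, where $g$ is the Green function of $\CC\setminus[-\tau_0,\tau_0]$ with pole at infinity. Put $\rho=re^{-2T}$, and let $z=w+\nu\in\Sigma$ with $|\nu|<\rho$.

For $2\le j\le N$ and $\alpha\in\CC$, let
\[
R(\alpha)=e^{\alpha(E_{j1}-E_{1j})},\qquad P(\alpha)=R(\alpha)E_{11}R(-\alpha).
\]
Then $\norm{R(\alpha)}=e^{|\mathrm{Im}\,\alpha|}$ and $P(\alpha)^\dagger=P(\bar\alpha)$. Also $P(0)=E_{11}$ and $P(\pi/2)=E_{jj}$. The function
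\[
\psi(\tau)=\Psi\big(\nu P(\tfrac\pi4+\I\tau),\ \bar\nu P(\tfrac\pi4-\I\tau)\big)-f(w)-\big(f(z)-f(w)\big)P(\tfrac\pi4+\I\tau)_{11}
\]
is analytic on $|\tau|\le T$ and bounded there by $\cO(\lambda e^{2T})$.

For real $\tau\in[-\tau_0,\tau_0]$, the two arguments of $\Psi$ are adjoint to each other. The matrix $A=w+\nu P(\frac\pi4+\I\tau)$ has spectrum $\{w,z\}$ and an eigenbasis of condition number $e^{2|\tau|}\le K$, so $A\in\cA_K(\Sigma)$. The subtracted terms equal $f(A)_{11}$. Hence $|\psi|\le\epsilon$ on this segment. Since $\log|\psi|$ is subharmonic and $\epsilon\le\lambda$, the choice of $T$ gives
\begin{equation}\label{eq:moved}
    \big|\Psi(\nu E_{11},\bar\nu E_{jj})-f(z)\big|=|\psi(\I\pi/4)|\le C'\lambda^\theta\epsilon^{1-\theta},\qquad2\le j\le N,
\end{equation}
with $C'$ depending only on $K$ and $\theta$.

\textbf{Part 3: Some coordinate has little influence.}
The function $\Theta(y_2,\dots,y_N)=\Psi(\nu E_{11},\sum_jy_jE_{jj})$ is analytic and bounded by $C_0\lambda$ on the closed polydisc of radius $r$. Let $a_{jk}$ be its Taylor coefficient of $(y_j/r)^k$, for $k\ge1$. Parseval's identity gives $\sum_{j,k}|a_{jk}|^2\le C_0^2\lambda^2$. So for some $j$,
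\[
\sum_k|a_{jk}|^2\le\frac{C_0^2\lambda^2}{N-1}\le C_0^2\epsilon^2.
\]
Since $|\nu|\le r/2$, Cauchy--Schwarz gives $|\Psi(\nu E_{11},\bar\nu E_{jj})-h_w(z)|\le C_0\epsilon$. With \eqref{eq:moved}, this yields $|f(z)-h_w(z)|\le(C'+C_0)\lambda^\theta\epsilon^{1-\theta}$ on $\Sigma\cap D(w,\rho)$.
\end{proof}

Together, the two theorems determine the exponent of $1/\epsilon$.

\begin{cor}\label{cor:exponent}
Fix $K>1$, a compact $\Sigma\subset\DD_{1/2}$, a function $f:\Sigma\to\CC$ and $\alpha\ge0$. The following are equivalent.
\begin{itemize}
\item[(i)] There is $\lambda$ such that, for every $\alpha'>\alpha$ and all small $\epsilon$, $f$ has a $(\lambda,\epsilon)$-algorithm on $\cA_K(\Sigma)$ in every dimension with at most $\epsilon^{-\alpha'}$ queries.
\item[(ii)] There is $M$ such that, for every $\alpha'>\alpha$ and all small $\eta$, $f$ is $(\eta^{\alpha'},M,\eta)$-locally analytic.
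\end{itemize}
\end{cor}
\begin{proof}
Let $\alpha<\alpha''<\alpha'$. Given (ii), apply Theorem~\ref{thm:local} with $\eta$ a small constant times $\epsilon/K$ and $\rho=\eta^{\alpha''}$. Given (i), apply Theorem~\ref{thm:converse} with $Q=\epsilon^{-\alpha''}$ and $\theta$ so small that $\alpha''/(1-\theta)<\alpha'$. Put $\eta=C\lambda^\theta\epsilon^{1-\theta}$. Then $c/Q\ge\eta^{\alpha'}$ for small $\eta$.
\end{proof}

The exponent is therefore the same for all $K>1$. The case $K=1$ is different: for normal matrices, $f(z)=\bar z$ costs a single query.

\section{Conclusion and discussion}\label{sec:discussion}
For matrices with a well-conditioned eigenbasis, eigenvalue transformation needs neither analyticity nor a spectral gap. Analyticity instead governs the price of precision. On the unit disc, each non-analytic Lipschitz function costs $\Theta(1/\epsilon)$ queries for fixed $K>1$. On a general spectral set, the cost is tied to the scale at which $f$ looks analytic.

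Two quantitative gaps remain. For large $K$, Theorems~\ref{thm:alg} and~\ref{thm:lower} differ by a factor $\log K$, and we do not know which is sharp. Theorem~\ref{thm:converse} loses a factor $(\lambda/\epsilon)^\theta$, does not track $K$, and assumes that $\Sigma$ stays away from the unit circle.

All of our bounds assume a known $K$, which is exponentially large for many non-normal matrices. It would be useful to have versions that depend only on the conditioning seen by a given input state, and versions that allow Jordan blocks of bounded size. Finally, we have counted only queries and have not optimized constants. Since \eqref{eq:error} reduces the error to a one-dimensional integral, the approximant of $1/x$ could be chosen by convex optimization, as the LCHS weights are in \cite{NY26}.

\appendix
\section{Gluing local analytic approximations}\label{app:glue}
We prove Lemma~\ref{lem:glue}. The difference of two local approximations is small on $\Sigma$, but close to its zeros it can grow quickly away from $\Sigma$. We therefore use a partition of unity that is locally constant near the zeros of its Taylor polynomial.

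\begin{proof}
\textbf{Part 1: Local functions and their differences.}
Tile $\CC$ by half-open squares $S$ of side $\sigma=\rho/20$, with centers $c_S$. Call $S$ \emph{active} if $\dist(S,\Sigma)\le\sigma$. For active $S$, choose $w\in\Sigma$ with $|w-c_S|<2\sigma$ and put $h_S=h_w$. This function is analytic on $D(c_S,18\sigma)$. For the other squares put $h_S=0$.

Let $S,S'$ be active squares that share a side or a corner. The difference $u=h_{S'}-h_S$ is analytic on $D(c_S,16\sigma)$. It is bounded by $2M$ on this disc, and by $2\eta$ at the points of $\Sigma$ in it. Let $p$ be its Taylor polynomial of degree $d$ at $c_S$. Cauchy's estimates give
\begin{equation}\label{eq:taylor}
    |u-p|\le2M\sum_{k>d}4^{-k}\le\eta\qquad\text{on }D(c_S,4\sigma).
\end{equation}
Let $Z$ collect the zeros of $p$ in $D(c_S,4\sigma)$, over all such ordered pairs with $p\not\equiv0$. Every disc of radius $\sigma$ contains at most $C_1d$ points of $Z$, for an absolute integer $C_1\ge1$. Put
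\[
\delta=\frac\sigma{40C_1d},\qquad\Delta=\frac\delta{2d}.
\]

We claim that
\begin{equation}\label{eq:small}
    |u(z)|\le7\eta\qquad\text{if }|z-c_S|\le\sigma,\quad\dist(z,Z)\ge\delta,\quad\dist(z,\Sigma)\le\Delta.
\end{equation}
Choose $z'\in\Sigma$ with $|z-z'|\le\Delta$. By \eqref{eq:taylor}, $|p(z')|\le3\eta$. If $p\not\equiv0$, all its zeros are at distance at least $\delta$ from $z$, including those outside $D(c_S,4\sigma)$. Factoring $p$ gives
\[
|p(z')|\ge\Big(1-\frac1{2d}\Big)^d|p(z)|\ge\frac12|p(z)|.
\]
So $|p(z)|\le6\eta$, which also holds if $p\equiv0$. With \eqref{eq:taylor}, this proves \eqref{eq:small}.

\textbf{Part 2: The partition of unity.}
Let $Y$ be the union of the closed discs of radius $2\delta$ centered in $Z$. A chain of distinct centers with steps at most $4\delta$ has at most $C_1d$ points. Otherwise its first $C_1d+1$ points would lie in one disc of radius $\sigma$. Hence every component of $Y$ has diameter at most $4\delta C_1d=\sigma/10$.

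Assign each point outside $Y$ to the square containing it. Assign each component of $Y$, as a whole, to one square that it meets. Let $\chi_S$ be the indicator of the set assigned to $S$, convolved with a standard mollifier supported in $D(0,\delta)$. Then:
\begin{itemize}
\item $\chi_S\ge0$, $\sum_S\chi_S=1$ and $|\nabla\chi_S|=\cO(1/\delta)$;
\item $\chi_S$ is supported within $\sigma/5$ of $S$, hence in $D(c_S,\sigma)$;
\item at most four supports meet at a point, and their squares are pairwise adjacent;
\item $\nabla\chi_S(z)=0$ if $\dist(z,Z)<\delta$.
\end{itemize}

\textbf{Part 3: The glued function.}
Put $F=\sum_S\chi_Sh_S$. It is smooth, bounded by $M$, and supported within $3\sigma$ of $\Sigma$, hence in $\Omega$. Moreover, $\db F=\sum_Sh_S\,\db\chi_S=\cO(M/\delta)$.

Suppose $\dist(z,\Sigma)\le\Delta$. Then every $S$ with $z\in\operatorname{supp}\chi_S$ is active. For $z\in\Sigma$ this gives $|F(z)-f(z)|\le\eta$. Fix one such square $S$. Since $\sum_{S'}\db\chi_{S'}=0$,
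\[
\db F(z)=\sum_{S'}\big(h_{S'}(z)-h_S(z)\big)\db\chi_{S'}(z).
\]
This vanishes if $\dist(z,Z)<\delta$. Otherwise it is $\cO(\eta/\delta)$ by \eqref{eq:small}. Since $1/\delta=800C_1d/\rho$, the lemma follows.
\end{proof}

\end{document}
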